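\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\pdo}{\ensuremath{\mathrm{PDL}^{\cap,?}_0}}
\newcommand{\pdt}{\ensuremath{\mathrm{PDL}^{\cap,?}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\tr}[3]{#1\xrightarrow{#2}#3}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Cn}{\mathfrak{C}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Un}{\mathfrak{U}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\f}[1]{\mathit{#1}}

\title{Counting Copies in Canonical Models for PDL with Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

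\begin{document}
\maketitle

\begin{abstract}
Canonical models for Propositional Dynamic Logic with Intersection and Tests
must contain several copies of a maximal satisfiable set of formulae. We
determine how many. With or without iteration, and over any vocabulary with an
atomic program, the number of copies needed for a set is the number of formulae
plus the number of sets reachable from it. One model attains all these minima
at once. We then allow at most $k$ copies of each set, for a finite $k\ge1$.
Over a finite vocabulary, satisfiability of a formula remains decidable without
iteration, but it becomes $\Sigma^1_1$-complete with iteration.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL) describes Kripke structures by means of
modalities that are indexed by regular programs \cite{FL79}. Its extension
\pdt{} by tests and program intersection can express that two executions end in
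the same world. Satisfiability for this logic is decidable \cite{Dan85} and
2EXPTIME-complete \cite{LL05}. Axiomatisations have been studied for the full
logic \cite{PT91,BV03} and for its iteration-free fragment \pdo{}
\cite{BV01,Bal03,BKL16}.

The usual canonical model of a modal logic has one world for each maximally
consistent set (MCS). Bruse, Kernberger and Lange \cite{BKL16} point out that no
such model exists for \pdo{} over a fixed vocabulary, since intersection can
require two distinct worlds with the same theory. They build a model with many
copies of each MCS instead. Let $\lambda$ be the number of formulae. Their
example shows that two copies are necessary, and it is easily varied to require
infinitely many. Their construction uses at most $2^\lambda$.

Here we ask how many copies are really needed, and what happens to the logic
when too few are available. We read ``consistent'' as ``satisfiable'' and assume
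that there is at least one atomic program.

The first question has an exact answer for both logics and every such
vocabulary. Let $\Reach(\Phi)$ be the set of those MCSs that can hold at a world
reachable from a world satisfying the MCS $\Phi$. Every canonical model contains
at least
\[
\lambda+|\Reach(\Phi)|
\]
copies of $\Phi$, and there is one with exactly this many for every $\Phi$
(Thm.~\ref{thm:count}). Over a countable vocabulary the number is $\aleph_0$ or
$2^{\aleph_0}$, and both values occur. In particular, countably many copies of
each MCS never suffice.

For the second question we allow at most $k$ copies of each MCS, where $k\ge 1$
is finite. Over a finite vocabulary this makes satisfiability for \pdt{}
$\Sigma^1_1$-complete, even with one atomic program and no propositions
(Thm.~\ref{thm:undec}). So copies are more than a device for completeness
proofs: once their number is bounded, the valid formulae are not recursively
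enumerable. The proof also shows that \pdt{} is undecidable over
bisimulation-contracted structures and over the universe of sets. For \pdo{}
over a finite vocabulary, the problem is decidable for single formulae
(Thm.~\ref{thm:dec}) and $\Sigma^1_1$-complete for recursively enumerable sets
of formulae (Thm.~\ref{thm:sets}).

\section{PDL with Intersection and Tests}

A vocabulary $\tau$ consists of a possibly empty set $\mathcal P$ of
propositions and a nonempty set $\mathcal R$ of atomic programs. We fix
$a\in\mathcal R$ and put $\lambda=\aleph_0+|\mathcal P|+|\mathcal R|$. Formulae
and programs of \pdt{} are given by
\[
\varphi ::= \top\mid p\mid\varphi\vee\varphi\mid\neg\varphi\mid\dia\alpha\varphi
\qquad
\alpha ::= b\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha
\mid\varphi?\mid\alpha^*
\]
with $p\in\mathcal P$ and $b\in\mathcal R$. The fragment \pdo{} omits
$\alpha^*$. Composition binds more strongly than intersection. We use the
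customary abbreviations, including $\alpha^0=\top?$,
$\alpha^{n+1}=\alpha;\alpha^n$, $\alpha^+=\alpha;\alpha^*$ and
$\alpha^\circlearrowleft=\alpha\cap\top?$. The \emph{tests} of $\alpha$ are the
formulae $\psi$ such that $\psi?$ occurs in $\alpha$. They count as subformulae
of $\dia\alpha\varphi$.

The semantics over Kripke structures is the standard one, with $\cap$ denoting
intersection of relations. We write $\tr u\alpha v$ if $\alpha$ relates $u$ to
$v$, and $\alpha\Rightarrow\beta$ if $\alpha$ is included in $\beta$ in every
structure. Until Sect.~\ref{sec:few} we work in either one of the two logics.
The \emph{theory} $\Th(\A,u)$ is the set of its formulae that hold at $u$.

The \emph{cone} of $u$ is the substructure induced by $u$ and the worlds
reachable from it. It determines the theory of $u$. An induced substructure is
\emph{generated} if it contains the cones of all its worlds. An iteration-free
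formula with $d$ occurrences of atomic programs is \emph{$d$-local}: its truth
at $u$ depends only on the substructure induced by the worlds at distance at
most $d$ from $u$. Paths and distances are always directed. A
\emph{homomorphism} preserves edges and the truth values of propositions.

We use the witness graphs of \cite{BKL16} in the following form.

\begin{lemma}\label{lem:wit}
Let $\tr u\alpha v$ in $\A$. There is a subgraph $G$ of $\A$, called a
\emph{witness graph}, with the following properties. It has finitely many worlds
and edges, it contains $u$ and $v$, and all its worlds are reachable from $u$
within $G$. Moreover, let $g$ be an edge-preserving map from $G$ to a structure
$\B$ such that $\A,w\models\psi$ implies $\B,g(w)\models\psi$ for all $w\in G$
and all tests $\psi$ of $\alpha$. Then $\tr{g(u)}\alpha{g(v)}$ in $\B$.
\end{lemma}
\begin{proof}
By induction on $\alpha$. Take one edge for an atomic program and one world for
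a test. For $;$ and $\cap$ take the union of two witness graphs, and for $\cup$
a witness graph of one alternative. For $\beta^*$ take one for a suitable
$\beta^n$.
\end{proof}

If $\alpha$ is iteration-free, this graph has at most as many edges as $\alpha$
has occurrences of atomic programs.

\begin{lemma}\label{lem:ls}
If $\tau$ is countable, then every countable set of worlds of $\A$ lies in a
countable induced substructure in which all worlds keep their theories.
\end{lemma}
\begin{proof}
Close the set under adding a witness graph for each diamond formula that holds
at one of its worlds. The claim follows by induction on formulae, using
Lemma~\ref{lem:wit} in both directions.
\end{proof}

\begin{lemma}[Copying Lemma]\label{lem:copy}
Let $h\colon\B\to\A$ be a homomorphism. Suppose that every world of $\B$ is in
the image of a homomorphism $s\colon\A\to\B$ with $h\circ s=\mathrm{id}$. Then
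$\Th(\B,w)=\Th(\A,h(w))$ for all $w$.
\end{lemma}
\begin{proof}
By induction on formulae. In the case $\dia\alpha\varphi$, the induction
hypothesis says that $h$ and all such $s$ preserve $\varphi$ and the tests of
$\alpha$. By Lemma~\ref{lem:wit}, $h$ takes an $\alpha$-step from $w$ to one
from $h(w)$, and an $s$ with $s(h(w))=w$ does the converse.
\end{proof}

\section{Canonical Models}

We use the term MCS for the sets of the form $\Th(\A,u)$. These are the
maximally consistent sets of any sound and strongly complete calculus, so our
results do not depend on a choice of axioms.

\begin{definition}
A \emph{copy} of an MCS $\Phi$ is a world whose theory is $\Phi$. A
\emph{canonical model} is a structure that contains a copy of every MCS. We put
$\Psi\in\Reach(\Phi)$ if, in some structure, the cone of a copy of $\Phi$
contains a copy of $\Psi$.
\end{definition}

Any structure labelled with all the MCSs is a canonical model in this sense as
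soon as truth coincides with membership in the label.

\paragraph{Two reasons for copies.}
The first reason is that intersection can keep worlds apart.

\begin{example}[\cite{BKL16}]
For every MCS $\Phi$ and distinct atomic programs $b,c$, the set
\[
\{\dia b\top,\ \dia c\top,\ [b\cap c]\bot\}\cup
\{[b]\varphi,[c]\varphi\mid\varphi\in\Phi\}
\]
is satisfiable, and its models contain two copies of $\Phi$.
\end{example}

Over a countable vocabulary, no single set forces more than countably many
copies, by Lemma~\ref{lem:ls}. The second reason only appears when all sets have
to be satisfied in the same model. Intersection can prescribe what two copies
have in common.

\begin{example}
Let $\mathcal P$ be countably infinite and $\mathcal R=\{a,b,c\}$. Let $\Phi$ be
the theory of a world that has, for every $X\subseteq\mathcal P$, an $a$-edge to
a dead end with valuation $X$. Given $X$, take two such worlds and let them share
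the dead end for $X$ and nothing else. Add a world with a $b$-edge to one of them
and a $c$-edge to the other. Its theory says that $b;a\cap c;a$ leads somewhere,
and only to worlds with valuation $X$. A canonical model needs a different pair
of copies of $\Phi$ for each $X$. Hence it contains $2^{\aleph_0}$ copies of
$\Phi$.
\end{example}

\paragraph{Copies in the literature.}
Duplicating or unravelling worlds is the established way of obtaining
completeness for intersection modalities \cite{GP90,FHV92,WA20}. For \pdo{} it is
used in \cite{Bal03,BKL16}. These works do not minimise the number of copies. We
take the notion of an arena from \cite{BKL16}, and Lemma~\ref{lem:glue} splits
programs in the manner of their Gateway Lemma. Tree-like models for \pdt{} go
back to Danecki \cite{Dan85}, see also \cite{GLL09}. What is added in
Sect.~\ref{sec:count} is the lower bound, together with a way of sharing cones
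between tree-like models that matches it.

Models in which distinct worlds have distinct theories have been studied for
distributed knowledge, that is, for intersection without composition
\cite{HLM99}. So has a semantics based on bisimulation contraction \cite{RW05}.
The results closest to Thm.~\ref{thm:undec} are that PDL with intersection is
highly undecidable when atomic programs are deterministic \cite{Har85,GJ12}. We
do not assume determinism. Instead, a shortage of copies forces it on a definable
part of the model.

\section{The Number of Copies in a Canonical Model}\label{sec:count}

\subsection{A Lower Bound}

The examples use spare atomic programs to point at copies. These can be simulated
in any vocabulary. Let
$I=\{1,2,\ldots\}\cup\mathcal P\cup(\mathcal R\setminus\{a\})$, so that
$|I|=\lambda$.

\begin{lemma}\label{lem:sel}
For every MCS $\Phi$ there are iteration-free programs $\sigma_i$, $i\in I$, with
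the following property. If $(u_i)_{i\in I}$ are copies of $\Phi$ in $\A$, not
necessarily distinct, then $\A$ is a generated substructure of a structure with a
world $r$ whose only $\sigma_i$-successor is $u_i$, for each $i$.
\end{lemma}
\begin{proof}
There are pointed structures $(\B_i,n_i)$ and formulae $\mu_i$ such that
$\B_j,n_j\models\mu_i$ iff $i=j$. For a number $i$ take an $a$-path with $i$
edges and $\dia{a^i}[a]\bot$. For $p\in\mathcal P$ take a single world satisfying
only $p$, and the formula $p$. For $b\ne a$ take a single $b$-edge and
$\dia b\top$.

Let $\chi$ be whichever of $\dia a[a]\bot$ and $\neg\dia a[a]\bot$ belongs to
$\Phi$. Form the disjoint union of $\A$ and all $\B_i$. For each $i$ add a new
world $m_i$ with a new $a$-path of length two to $n_i$. If $\chi$ is the negated
formula, also give $m_i$ an $a$-edge to a new dead end. Then
$m_i\models\neg\chi$. Finally add worlds $r$ and $g_i$ with $a$-edges from $r$ to
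$g_i$, and from $g_i$ to $m_i$ and $u_i$. The programs
\[
\sigma_i\ =\ a;\big(\dia a(\neg\chi\wedge\dia{a;a}\mu_i)\big)?;a;\chi?
\]
are as required.
\end{proof}

\begin{lemma}\label{lem:lower}
Every canonical model contains at least $\lambda+|\Reach(\Phi)|$ copies of each
MCS $\Phi$.
\end{lemma}
\begin{proof}
Let $\M$ be a canonical model with $\kappa$ copies of $\Phi$. Apply
Lemma~\ref{lem:sel} to $\lambda$ disjoint models of $\Phi$. The theory of $r$
contains $\dia{\sigma_i}\top$, $[\sigma_i]\varphi$ and
$[\sigma_i\cap\sigma_j]\bot$ for all $\varphi\in\Phi$ and $i\ne j$. This theory
has a copy in $\M$, so $\kappa\ge\lambda$.

Now let $\Psi\in\Reach(\Phi)\setminus\{\Phi\}$. Take a path
$u_0\xrightarrow{b_1}u_1\cdots\xrightarrow{b_n}u_n$ from a copy of $\Phi$ to a
copy of $\Psi$ in some structure $\A$, and let $\pi=b_1;\ldots;b_n$. Take
disjoint duplicates $\A_j^1,\A_j^2$ of $\A$ for $0\le j<n$, and one further
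duplicate $\A_n=\A_n^1=\A_n^2$. For $e\in\{1,2\}$ and $j<n$ add a $b_{j+1}$-edge
from $u_j$ in $\A_j^e$ to $u_{j+1}$ in $\A_{j+1}^e$. By Lemma~\ref{lem:copy}, the
projection onto $\A$ preserves theories.

Let $v_e$ be the world $u_0$ of $\A_0^e$. A world reachable from both $v_1$ and
$v_2$ lies in $\A_n$. A path of length $n$ from $v_e$ into $\A_n$ consists of the
added edges. Hence $v_1$ and $v_2$ are copies of $\Phi$ with exactly one common
$\pi$-successor, and it is a copy of $\Psi$. By Lemma~\ref{lem:sel} the set
\[
\{[\sigma_1]\varphi,[\sigma_2]\varphi\mid\varphi\in\Phi\}\ \cup\
\{\dia{\sigma_1;\pi\cap\sigma_2;\pi}\top\}\ \cup\
\{[\sigma_1;\pi\cap\sigma_2;\pi]\psi\mid\psi\in\Psi\}
\]
is satisfiable, so it holds somewhere in $\M$. Thus $\M$ contains copies
$w_1,w_2$ of $\Phi$ which have a common $\pi$-successor, and all of whose common
$\pi$-successors are copies of $\Psi$. The triple $(\pi,w_1,w_2)$ determines
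$\Psi$. There are at most $\lambda\cdot\kappa\cdot\kappa=\kappa$ triples, so
$|\Reach(\Phi)|\le\kappa$.
\end{proof}

\subsection{A Gluing Lemma}

Identifying two copies within one structure may change theories. It is harmless
when the copies lie in disjoint structures.

\begin{lemma}[Gluing Lemma]\label{lem:glue}
Let $\A_0$ and $\A_1$ have exactly one world $o$ in common, and let
$\Th(\A_0,o)=\Th(\A_1,o)$. Let $\Un$ be their union. Then
$\Th(\Un,x)=\Th(\A_i,x)$ for all $x\in\A_i$.
\end{lemma}
\begin{proof}
We prove the claim for each formula by simultaneous induction with the following
claim for each program $\alpha$. Suppose that $\tr x\alpha y$ in $\Un$, where
$x\in\A_i$ and $y\in\A_j$.
\begin{enumerate}
\item[(a)] If $i=j$, then $\tr x\alpha y$ in $\A_i$.
\item[(b)] If $i\ne j$, then there are programs $\gamma,\delta$ with
$\gamma;\delta\Rightarrow\alpha$ such that $\tr x\gamma o$ in $\A_i$ and
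$\tr o\delta y$ in $\A_j$.
\end{enumerate}

A $b$-edge of $\Un$ between worlds of $\A_i$ is an edge of $\A_i$ or a loop at
$o$ in $\A_{1-i}$. In the latter case the common theory of $o$ contains
$\dia{b^\circlearrowleft}\top$, so the loop is present in $\A_i$ too. This gives
(a) for atomic programs. For tests, (a) is the induction hypothesis. In both
cases the premise of (b) implies $x=o$ or $y=o$. So (b) follows from (a), with
one of $\gamma,\delta$ being $\top?$ and the other $\alpha$.

The case of $\cup$ and part (a) for $\cap$ are immediate. Part (b) for $\cap$
follows from
\[
(\gamma_1\cap\gamma_2);(\delta_1\cap\delta_2)\ \Rightarrow\
\gamma_1;\delta_1\cap\gamma_2;\delta_2 .
\]

Let $\alpha=\alpha_1;\alpha_2$, with intermediate world $z$. Write
$\gamma_l,\delta_l$ for the programs that (b) provides for $\alpha_l$. For (b),
take the pair $(\alpha_1;\gamma_2,\ \delta_2)$ if $z\in\A_i$, and the pair
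$(\gamma_1,\ \delta_1;\alpha_2)$ otherwise. Part (a) is clear if $z\in\A_i$.
Otherwise we have
\[
\tr x{\gamma_1}o\ \text{ and }\ \tr o{\delta_2}y\ \text{ in }\A_i,\qquad
o\xrightarrow{\delta_1}z\xrightarrow{\gamma_2}o\ \text{ in }\A_{1-i}.
\]
The common theory of $o$ then contains
$\dia{(\delta_1;\gamma_2)^\circlearrowleft}\top$. Hence
$\gamma_1;\delta_1;\gamma_2;\delta_2$ leads from $x$ to $y$ in $\A_i$, and so
does $\alpha$. This argument uses nothing but (a) and (b) for the two factors.
These properties therefore pass from $\beta$ to every $\beta^n$, and thus to
$\beta^*$.

Among formulae, only $\dia\alpha\varphi$ needs an argument. If it holds at $x$ in
$\A_i$, then it holds in $\Un$ by Lemma~\ref{lem:wit}. Conversely, let
$\tr x\alpha y$ and $y\models\varphi$ in $\Un$. If $y\in\A_i$, apply (a).
Otherwise (b) shows that $\dia\delta\varphi$ holds at $o$ in $\A_{1-i}$, hence
also in $\A_i$. Thus $\A_i,x\models\dia{\gamma;\delta}\varphi$, which implies
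$\A_i,x\models\dia\alpha\varphi$.
\end{proof}

\subsection{Construction of an Optimal Canonical Model}

For every MCS $\Psi$ and every diamond formula $\eta=\dia\alpha\varphi\in\Psi$ we
make the following choices once and for all. Pick a structure with a copy $u$ of
$\Psi$, and a witness graph for an $\alpha$-step from $u$ to a world satisfying
$\varphi$. Number the worlds of this graph, giving $u$ the number $0$, and label
each with its theory in the chosen structure. The resulting finite labelled graph
is the \emph{arena} for $\Psi$ and $\eta$.

An \emph{address} is a finite sequence of pairs $(\eta,i)$, where $\eta$ is a
diamond formula and $i\ge1$. There are $\lambda$ addresses. For each MCS $\Phi$
we build a structure $\T_\Phi$ whose worlds are addresses $s$ with labels
$\ell(s)$. Start with the empty address, labelled $\Phi$. For every world $s$ and
every diamond formula $\eta\in\ell(s)$, \emph{attach} the arena for $\ell(s)$ and
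$\eta$ at $s$. This means that its node $0$ becomes $s$ and its node $i\ge1$
becomes $s\cdot(\eta,i)$, with edges and labels taken over. A proposition holds
at $s$ iff it belongs to $\ell(s)$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
$\Th(\T_\Phi,s)=\ell(s)$ for all worlds $s$ of $\T_\Phi$.
\end{lemma}
\begin{proof}
By induction on formulae, where only diamonds need attention. If
$\dia\alpha\varphi\in\ell(s)$, apply Lemma~\ref{lem:wit} and the induction
hypothesis to the arena attached for this formula.

Conversely, let $\tr s\alpha t$ and $t\models\varphi$ in $\T_\Phi$, with witness
graph $G$. The graph $G$ lies in a part of $\T_\Phi$ that arises from the empty
address by finitely many attachments. Repeat these attachments, starting from a
model of $\Phi$, but each time glue on a fresh duplicate of the entire structure
from which the arena was taken. By Lemma~\ref{lem:glue} this yields a structure
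$\B$ containing $G$ in which each world of $G$ has its label as its theory. By
the induction hypothesis and Lemma~\ref{lem:wit}, we have $\tr s\alpha t$ and
$t\models\varphi$ in $\B$. Hence $\dia\alpha\varphi\in\Th(\B,s)=\ell(s)$.
\end{proof}

The disjoint union of all $\T_\Phi$ is a canonical model, but a wasteful one. We
identify worlds of different $\T_\Phi$ if they have the same address and the same
cone. Cones are compared by equality, as structures on sets of addresses, and not
by isomorphism.

\begin{definition}
The worlds of $\M$ are the pairs $(s,\Cn)$ such that $\Cn$ is the cone of $s$ in
some $\T_\Phi$. Such a pair satisfies the propositions that $s$ satisfies in
$\Cn$. Its $b$-successors are the pairs $(t,\Cn')$ such that $\tr sbt$ in $\Cn$
and $\Cn'$ is the cone of $t$ in $\Cn$.
\end{definition}

Pairing each world of $\T_\Phi$ with its cone is an isomorphism from $\T_\Phi$
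onto a generated substructure of $\M$. These substructures cover $\M$. By
Lemma~\ref{lem:truth}, $\M$ is a canonical model, and the copies of $\Psi$ in
$\M$ are the images of the worlds labelled $\Psi$.

\begin{lemma}\label{lem:upper}
$\M$ contains at most $\lambda+|\Reach(\Psi)|$ copies of each MCS $\Psi$.
\end{lemma}
\begin{proof}
Let $s=(\eta_1,i_1)\cdots(\eta_n,i_n)$ be a world of some $\T_\Phi$ with label
$\Psi$. Let $K$ be the finite labelled graph formed by the empty address and the
$n$ arenas on the way to $s$. The $j$-th of these is attached for $\eta_j$ at the
prefix of $s$ of length $j-1$.

Consider any other arena that is attached at a world $t\in K$, say for $\eta$.
Together with all arenas attached at addresses that begin with some
$t\cdot(\eta,i)$, it forms a \emph{branch} at $t$. This branch is determined by
$t$, $\ell(t)$ and $\eta$. All its worlds are reachable from $t$, and it shares
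no world other than $t$ with $K$ or with another branch. The structure $\T_\Phi$
is the union of $K$ and the branches.

Let $K_s$ be the part of $K$ that is reachable from $s$ within $K$. A path that
enters a branch can leave it only at the world where it entered. So the cone of
$s$ is the union of $K_s$ and the branches at the worlds of $K_s$. Which formulae
$\eta$ give rise to a branch at $t$ can be read off $s$, $t$ and $\ell(t)$. The
cone of $s$ is therefore determined by $s$ and the labelled graph $K_s$,
regardless of $\Phi$.

There are $\lambda$ choices for $s$ and for a finite graph on addresses. By
Lemma~\ref{lem:truth}, the finitely many labels of $K_s$ belong to
$\Reach(\Psi)$. This leaves at most $\lambda+|\Reach(\Psi)|$ possibilities.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} together answer our first question.

\begin{theorem}\label{thm:count}
Consider \pdo{} or \pdt{} over any vocabulary with an atomic program. Every
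canonical model contains at least $\lambda+|\Reach(\Phi)|$ copies of each MCS
$\Phi$. The canonical model $\M$ contains exactly this many, for all $\Phi$
simultaneously.
\end{theorem}

\begin{corollary}
Some MCSs need exactly $\lambda$ copies and some need exactly $2^\lambda$. If
$\tau$ is countable, then no other value occurs.
\end{corollary}
\begin{proof}
The theory of a world without successors reaches only itself. There are
$2^\lambda$ MCSs, since worlds with $a$-edges to different sets of the worlds
$n_i$ of Lemma~\ref{lem:sel} have different theories. The theory of a new world
with an $a$-edge to every world of $\M$ reaches all of them.

Let $\tau$ be countable. By Lemma~\ref{lem:ls}, countable structures suffice in
the definition of $\Reach(\Phi)$. Truth of a formula at a world is a Borel
property of such structures. Hence $\Reach(\Phi)$ is an analytic set, so it is
countable or of size $2^{\aleph_0}$ \cite{Kec95}.
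\end{proof}

\section{Models with Few Copies}\label{sec:few}

For finite $k\ge1$, a \emph{$k$-copy structure} is one with at most $k$ copies of
each MCS of the logic under consideration. Over an infinite vocabulary, every
satisfiable formula has a $1$-copy model. Take a countable model, and mark each
world with its own unused proposition or with a loop of its own unused program.
The use of fresh propositions in \cite{BV01} rests on a similar idea. For single
formulae we therefore assume that $\tau$ is finite.

\subsection{Numerals}

An \emph{$n$-numeral} is a world whose cone is a simple $a$-path with $n$ edges,
with no further edges and no true propositions. All $n$-numerals have the same
theory. Define
\begin{gather*}
\f{end}=[a]\bot,\qquad
\f{clean}=\bigwedge_{p\in\mathcal P}\neg p\wedge\bigwedge_{b\ne a}[b]\bot,\\
\f{num}=[a^*]\big(\dia{a^*}\f{end}\wedge[a\cap a;a^+]\bot\big).
\end{gather*}
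A structure is \emph{clean} if $\f{clean}$ holds everywhere in it. Numerals
satisfy $\f{num}$, and $\f{num}$ is inherited by $a$-successors. The \emph{rank}
of a world satisfying $\f{num}$ is the length of a shortest $a$-path from it to a
world satisfying $\f{end}$.

The formula $\f{num}$ holds in every finite tree, so it does not prevent
branching. It does so when the branches are forced to meet again.

\begin{lemma}\label{lem:num}
Let $\Cn$ be a clean structure with at most one $m$-numeral for each $m<n$. Then
every world that satisfies $\f{num}$ and has rank $r\le n$ is an $r$-numeral.
\end{lemma}
\begin{proof}
By induction on $r$, the case $r=0$ being clear. Let $u\models\f{num}$ have rank
$r>0$, and let $v$ be a successor of rank $r-1$. By the induction hypothesis, $v$
is an $(r-1)$-numeral and is the only world of rank $r-1$ that satisfies
$\f{num}$. Let $w$ be any successor of $u$. Its rank is at least $r-1$, so a
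shortest path from $w$ to a dead end passes through $v$. If $w\ne v$, then
$a\cap a;a^+$ leads from $u$ to $v$, contradicting $\f{num}$. So $v$ is the only
successor of $u$. Since $u$ has rank $r$, it does not lie in the cone of $v$.
\end{proof}

\subsection{Undecidability in the Presence of Iteration}

A \emph{two-counter machine} $M$ has states $0,\ldots,m$ and a finite set of
transitions $(q,\f{op},j,q')$, where $j\in\{1,2\}$ and
$\f{op}\in\{\f{inc},\f{dec},\f{zero}\}$. Such a transition leads from state $q$
to state $q'$. It increments counter $j$, or decrements it provided that it is
positive, or checks that it is zero. A run starts in state $0$ with both counters
zero. It is \emph{recurring} if it visits state $0$ infinitely often. The
existence of a recurring run is $\Sigma^1_1$-hard \cite{AH94}.

We encode a configuration by a world with four registers. Register $j$ holds the
value $n$ if the world has an edge to a $(4n+j)$-numeral. Register $0$ is a
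clock, registers $1$ and $2$ are the counters, and register $3$ is the state. For
$j\le3$ let
\begin{align*}
x_j&=a;\big(\f{num}\wedge\dia{a^j;(a^4)^*}\f{end}\big)? &
\f{nxt}&=a;(\neg\f{num})?\\
\f{val}_j^n&=\dia{x_j;a^{4n+j}}\f{end} &
\f{one}(\pi)&=\dia\pi\top\wedge[\pi\cap\pi;a^+]\bot\\
\f{inc}_j&=\dia{\f{nxt};x_j;a^4\cap x_j}\top &
\f{keep}_j&=\dia{\f{nxt};x_j\cap x_j}\top\\
\f{dec}_j&=\dia{\f{nxt};x_j\cap x_j;a^4}\top &
\f{zero}_j&=\f{val}_j^0\wedge\f{keep}_j
\end{align*}
and, with the disjunction ranging over the transitions of $M$,
\begin{align*}
\f{conf}&=\bigwedge_{j\le3}\f{one}(x_j),\qquad
\f{init}=\f{conf}\wedge\f{val}_1^0\wedge\f{val}_2^0\wedge\f{val}_3^0,\\
\f{step}&=\f{conf}\wedge[\f{nxt}]\f{conf}\wedge
\bigwedge_{j\le3}\f{one}(\f{nxt};x_j)\\
&\qquad\wedge\bigvee_{(q,\f{op},j,q')}\big(\f{val}_3^q\wedge
\dia{\f{nxt}}\f{val}_3^{q'}\wedge\f{op}_j\wedge\f{keep}_{3-j}\big),\\
\f{run}&=\f{init}\wedge[\f{nxt}^*]\big(\f{step}\wedge
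\dia{\f{nxt}^+}\f{val}_3^0\wedge[x_0\cap\f{nxt}^+;x_0]\bot\big).
\end{align*}

\begin{lemma}\label{lem:step}
Let $\Cn$ be clean, with at most one $n$-numeral for every $n$. At a world
satisfying $\f{conf}$, each register holds exactly one value. If
$w\models\f{step}$ and $\tr w{\f{nxt}}{w'}$, then a transition of $M$ leads from
the configuration at $w$ to that at $w'$. If $\f{run}$ holds somewhere in $\Cn$,
then $M$ has a recurring run.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:num}, the worlds satisfying $\f{num}$ are the numerals, and
they form a single chain. The program $x_j$ leads to those successors that are
$(4n+j)$-numerals for some $n$. Any two distinct numerals are joined by $a^+$ in
one direction. So if $\pi$ leads only to numerals, then $\f{one}(\pi)$ says that
there is exactly one $\pi$-successor. This gives the first claim.

It also shows that all $\f{nxt}$-successors of $w$ hold the same values. The
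formulae $\f{inc}_j$, $\f{dec}_j$, $\f{keep}_j$ and $\f{zero}_j$ then compare
these values with those at $w$ as their names indicate. This gives the second
claim. Finally, $\f{run}$ provides an infinite $\f{nxt}$-path from the initial
configuration on which $\f{step}$ always holds and $\f{val}_3^0$ holds infinitely
often.
\end{proof}

If $k$ copies are allowed, we use all of them up by running the machine $k$ times
in disjoint cones. Let $\rho_i=a;(\f{val}_0^i)?$ and
\[
\varphi_{M,k}\ =\ [a^*]\f{clean}\ \wedge\ \bigwedge_{i<k}\dia{\rho_i}\f{run}\
\wedge\bigwedge_{i<j<k}[\rho_i;a^*\cap\rho_j;a^*]\bot .
\]

\begin{lemma}\label{lem:red}
$\varphi_{M,k}$ has a $k$-copy model iff $M$ has a recurring run.
\end{lemma}
\begin{proof}
Let $(q_t,m_t,n_t)_{t\ge0}$ be a recurring run. For each $i<k$ take a separate
chain of numerals $z^i_0,z^i_1,\ldots$ and worlds $c^i_0,c^i_1,\ldots$, where the
$a$-successors of $c^i_t$ are
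\[
c^i_{t+1},\quad z^i_{4(t+i)},\quad z^i_{4m_t+1},\quad z^i_{4n_t+2},\quad
z^i_{4q_t+3}.
\]
Add a root with $a$-edges to all $c^i_0$. A world $c^i_t$ has two successors on
the same chain, so $\f{num}$ fails there and at the root. It follows that the
root satisfies $\varphi_{M,k}$. For fixed $i$, the numerals are distinguished
from each other by their ranks, and the worlds $c^i_t$ by their clocks. The root
is the only world that has successors but none satisfying $\f{num}$. So this is a
$k$-copy structure.

Conversely, let $\varphi_{M,k}$ hold at a world of a $k$-copy structure. For each
$i<k$ choose a $\rho_i$-successor that satisfies $\f{run}$, and let $\Cn_i$ be
its cone. These cones are clean and pairwise disjoint. Each $\Cn_i$ contains
infinitely many worlds satisfying $\f{num}$. Indeed, $\f{run}$ provides an
infinite $\f{nxt}$-path, each position on it has an $x_0$-successor, and no two
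positions share one.

We show by induction on $n$ that each $\Cn_i$ contains exactly one $n$-numeral.
Assume this for all $m<n$. By Lemma~\ref{lem:num}, only finitely many worlds of
$\Cn_i$ satisfy $\f{num}$ and have rank below $n$. So there is one of rank at
least $n$, and on its shortest path to a dead end there is one of rank $n$. By
Lemma~\ref{lem:num} again, that world is an $n$-numeral. Thus each of the $k$
disjoint cones contains an $n$-numeral. There are at most $k$ of these
altogether, so each cone contains exactly one. Now Lemma~\ref{lem:step} applies
to $\Cn_0$.
\end{proof}

\begin{theorem}\label{thm:undec}
Let $k\ge1$ and let $\tau$ be a finite vocabulary with an atomic program. It is
$\Sigma^1_1$-complete to decide whether a \pdt{} formula has a $k$-copy model. In
particular, the formulae valid in all $k$-copy structures are not recursively
enumerable.
\end{theorem}
\begin{proof}
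Hardness is Lemma~\ref{lem:red}. For membership, countable models suffice by
Lemma~\ref{lem:ls}. Quantify existentially over a structure on a subset of
$\mathbb N$ and an interpretation of all formulae and programs in it. The
semantic clauses and the bound on the number of copies are arithmetical in these
data.
\end{proof}

For $k=1$ the reduction only needs numerals to be unique. This also holds in
other familiar classes of structures.

\begin{corollary}
Consider \pdt{} with one atomic program $a$ and no propositions. Satisfiability
in structures without distinct bisimilar worlds is $\Sigma^1_1$-hard. If $a$
leads from each set to its elements, then it is undecidable whether a formula
holds at some set, and also whether it holds at some hereditarily finite set.
\end{corollary}
\begin{proof}
In all three cases there is at most one $n$-numeral for each $n$, so
Lemma~\ref{lem:step} applies. The model of $\varphi_{M,1}$ in Lemma~\ref{lem:red}
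has no distinct bisimilar worlds. Indeed, bisimilar worlds have the same supremum
of path lengths, which singles out each numeral, and the remaining worlds have
pairwise different sets of numeral successors. This gives the first claim.

For the others consider
$\f{init}\wedge\dia{(\f{step}?;\f{nxt})^*}\f{val}_3^q$. If this holds at a set,
then $M$ can reach state $q$ by Lemma~\ref{lem:step}. Conversely, let a run reach
$q$ at time $T$. Put $z_0=\emptyset$, $z_{n+1}=\{z_n\}$ and
\[
c_t=\{c_{t+1},z_{4t},z_{4m_t+1},z_{4n_t+2},z_{4q_t+3}\}\qquad(t\le T),
\]
leaving out $c_{t+1}$ for $t=T$. The formula holds at the hereditarily finite set
$c_0$. Reachability of a state is undecidable for two-counter machines.
\end{proof}

\subsection{The Iteration-Free Fragment}

Without iteration, a formula sees only a bounded part of a model. Worlds from
which a path leaves this part can be distinguished by marking that path. The
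\emph{height} of a world is the supremum of the lengths of all paths from it.
Over a finite vocabulary, having height $n$ is expressible in \pdo{} for each
finite $n$.

\begin{lemma}\label{lem:fmp}
Let $\tau$ be finite. If a \pdo{} formula $\varphi$ has a $k$-copy model, then it
has a finite one, of size bounded by a computable function of $\tau$, $\varphi$
and $k$.
\end{lemma}
\begin{proof}
Let $\varphi$ have $d$ occurrences of atomic programs, and let
$\A,r\models\varphi$ for a $k$-copy structure $\A$. Let $H$ be the generated
substructure formed by the worlds of height at most $d$. Two worlds of finite
height with the same propositions and the same $b$-successors for all $b$ have
isomorphic cones. So the number $l_n$ of worlds of height below $n$ satisfies
$l_0=0$ and $l_{n+1}\le k\cdot2^{|\mathcal P|+|\mathcal R|l_n}$. This bounds
$|H|$. If $r\in H$ we are done, so assume $r\notin H$.

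\emph{Unfolding.} We extend $H$ to a structure $\Un$ with a homomorphism
$h\colon\Un\to\A$ that is the identity on $H$. The worlds of $\Un$ outside $H$
are called \emph{new}, and they take their propositions from their images. Start
with a new world $r'$ such that $h(r')=r$, and write $|x|$ for the distance from
$r'$ to $x$. Each new world $x$ is processed once, as follows.
\begin{enumerate}
\item For each subformula $\dia\alpha\psi$ of $\varphi$ that holds at $h(x)$, add
a duplicate of a witness graph for an $\alpha$-step from $h(x)$ to a world
satisfying $\psi$. In it, $h(x)$ is represented by $x$, other worlds of $H$ by
themselves, and all remaining worlds by fresh new worlds.
\item If $|x|\le d$, choose an edge from $h(x)$ to a world of height at least
$d-|x|$. Duplicate it as an edge from $x$ to a fresh new world $x^+$.
\end{enumerate}
The map $h$ sends each fresh world to the world it represents. Step 2 is possible
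because every new world satisfies $|x|+\operatorname{height}(h(x))>d$. This holds
for $r'$ and is maintained by both steps. No edge starting in $H$ is added, since
$H$ is generated in $\A$ and acyclic.

Say that a world is \emph{below} $x$ if it is created by processing $x$ or,
recursively, a world below $x$. A path from any other world to a world below $x$
passes through $x$. Hence worlds below $x$ are further from $r'$ than $x$ is, and
later steps do not change $|x|$. By induction, each subformula of $\varphi$ holds
at $x$ in $\Un$ iff it holds at $h(x)$ in $\A$. For diamonds at new worlds, apply
Lemma~\ref{lem:wit} to $h$ in one direction and to step 1 in the other.

\emph{Cutting.} Call the new worlds with $|x|=d+1$ \emph{exits}. Delete all new
worlds with $|x|>d+1$ and all edges that leave an exit. By $d$-locality,
$\varphi$ still holds at $r'$. Processing a world creates at most $d|\varphi|+1$
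worlds, and only $d+1$ generations survive besides $r'$. So the number $N$ of
remaining worlds has a computable bound. From each remaining new world $x$, the
path $x,x^+,x^{++},\ldots$ leads to an exit $e(x)$, which is $x$ or lies below
$x$.

\emph{Marking.} Let $e_1,\ldots,e_m$ be the exits and let $n_j=j(N+1)$. For
$0\le n\le n_m$ let $y_n$ be a world of height $n$ in $H$, if there is one.
Otherwise let $y_n$ be an \emph{auxiliary} world with a single $a$-edge to
$y_{n-1}$, or with no edge if $n=0$. Add $a$-edges from each $e_j$ to $y_0$ and
to $y_{n_j}$. Again $\varphi$ still holds at $r'$, and the size has a computable
bound. It remains to count copies.

Suppose that a new world has finite height. It reaches an exit, so its height
exceeds $N$. A longest path from it therefore uses an edge from some $e_i$ to
$y_{n_i}$, and has length $n_i+c$ with $1\le c\le N$. It follows that $y_{n_j}$
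is the only world of height $n_j$. Hence $e_j$ is the only world with successors
of heights $0$ and $n_j$. So each exit is defined by a formula, and the theory of
a world determines its distance to each exit.

Let $x\ne x'$ be new worlds with $|x'|\le|x|$. Then $x'$ is not below $x$, so
every path from $x'$ to $e(x)$ passes through $x$. Thus $x$ and $x'$ have
different distances to $e(x)$, and hence different theories. Worlds that are not
new reach no exit, so they differ from all new ones. Among them, each auxiliary
world is the only one of its height, and the worlds of $H$ have the same theories
as in $\A$. We have obtained a $k$-copy structure.
\end{proof}

\begin{theorem}\label{thm:dec}
Given a finite vocabulary, a \pdo{} formula over it and $k\ge1$, it is decidable
whether the formula has a $k$-copy model.
\end{theorem}
\begin{proof}
Try all structures up to the bound of Lemma~\ref{lem:fmp}. In a finite structure,
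the definable sets and relations can be computed by closing the atomic ones under
the operators. This shows which worlds have the same theory.
\end{proof}

Strong completeness concerns sets of formulae. For these, high undecidability
returns without iteration, and an infinite vocabulary does not help.

\begin{theorem}\label{thm:sets}
Let $k\ge1$, and let $\tau$ be a finite or computable countably infinite
vocabulary with an atomic program. It is $\Sigma^1_1$-complete to decide, given
an index of a recursively enumerable set of \pdo{} formulae, whether the set has
a $k$-copy model. The same holds for models with finitely many copies of each
MCS.
\end{theorem}
\begin{proof}
Membership is shown as in Thm.~\ref{thm:undec}. For hardness, let $\Theta$ be the
set of formulae that hold at all numerals. Let $Z$ be the theory of the first
world of an infinite simple $a$-path with no further edges and no true
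propositions. A $d$-local formula has the same truth value at that world and at
all $n$-numerals with $n\ge d$. In particular, $\Theta$ is decidable.

Put $\zeta_n=\dia{a^n}\f{end}$. For each $d$-local $\psi\in Z$ we have
$\zeta_0\vee\cdots\vee\zeta_d\vee\psi\in\Theta$. So a world that satisfies
$\Theta$ but no $\zeta_n$ is a copy of $Z$. The set $Z$ contains $\dia a\top$,
$[a]\psi$ for all $\psi\in Z$, and $[(a^n)^\circlearrowleft]\bot$ for all
$n\ge1$. Hence a copy of $Z$ starts an infinite path of distinct copies of $Z$.
If there are only finitely many copies of $Z$, then every world satisfying
$\Theta$ therefore satisfies some $\zeta_n$.

It is $\Sigma^1_1$-hard to decide whether a computable strict partial order
$\prec$ on $\mathbb N$ has an infinite descending sequence \cite{Rog67}. Let
\[
\chi=\dia a\f{end}\wedge\dia a\neg\f{end},\qquad \nu=a;\chi?,\qquad
\xi=a;(\neg\chi\wedge\neg\f{end})?.
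\]
Let $\Phi_\prec$ consist of all formulae $[\nu^t]\theta$, where $t\ge0$ and
$\theta$ is one of
\[
\dia\nu\top,\qquad\dia\xi\top,\qquad[\xi]\psi\ \ (\psi\in\Theta),\qquad
\neg\big(\dia\xi\zeta_{m+1}\wedge\dia{\nu;\xi}\zeta_{n+1}\big)\ \ (n\not\prec m).
\]
A model of $\Phi_\prec$ contains an infinite $\nu$-path. If the model has
finitely many copies of each MCS, then the $t$-th world of the path has a
$\xi$-successor satisfying some $\zeta_{n_t+1}$. The last group of formulae gives
$n_0\succ n_1\succ\cdots$.

Conversely, given such a sequence, take a chain of numerals $z_n$ and worlds
$c_t$ with $a$-edges to $z_0$, $z_{n_t+1}$ and $c_{t+1}$. The formula $\chi$
holds exactly at the worlds $c_t$, and $c_0$ satisfies $\Phi_\prec$. The numbers
$n_t$ are pairwise distinct, so this is a $1$-copy structure.
\end{proof}

\section{Conclusion}

We have determined how many copies of each MCS a canonical model for PDL with
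Intersection and Tests needs. The two summands in $\lambda+|\Reach(\Phi)|$ have
different causes. The first comes from formulae that keep copies apart, and the
second from formulae that prescribe where two copies meet again. The bound
$2^\lambda$ implicit in \cite{BKL16} is optimal for some MCSs and too large for
others. We have also seen that, over a finite vocabulary, any fixed finite bound
on the number of copies makes the logic with iteration highly undecidable.

Some questions remain open. The procedure behind Thm.~\ref{thm:dec} is not
elementary, and we do not know the complexity of that problem. The reduction
behind Thm.~\ref{thm:undec} depends on $k$. It does not settle whether one can
decide if a \pdt{} formula has a $k$-copy model for some $k$, or a model with
finitely many copies of each MCS. Finally, \pdo{} with finitely many global
axioms lies between the two cases treated here, and we leave open whether its
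satisfiability problem over $k$-copy structures is decidable.

\end{document}
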